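# Asymptotic optimality of the Westfall–Young procedure for any number of arbitrarily dependent tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Westfall–Young permutation method is known to attain the oracle threshold for family-wise error control when the tests form many small independent blocks. For the Wilcoxon test and other linear permutation tests, we allow arbitrary dependence and an arbitrary number $m$ of tests. The relevant quantity is $L$, the logarithm of the effective number of tests. With $n$ observations and sparse alternatives, the method attains the oracle threshold if $\min(L^3,L\log m)=o(n)$. It has asymptotically the power of the oracle under the much weaker condition $L=o(n)$. Neither condition can be improved.

## 1. Introduction

A Bonferroni correction pays for every test, even when dependent tests behave like a much smaller number of independent ones. The permutation method of Westfall and Young [16] controls the family-wise error rate (FWER) while adapting to the dependence. Its natural benchmark is an oracle that knows the true null hypotheses and the joint distribution of their $p$-values, and uses the largest threshold that keeps the FWER at level $\alpha$.

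Meinshausen, Maathuis and Bühlmann [13] proved that, with probability tending to one, the Westfall–Young threshold at level $\alpha$ is at least the oracle threshold at level $\alpha-\delta$, for any $\delta>0$. We call this *threshold optimality*. They assume that the true null hypotheses form $B\to\infty$ independent blocks of size $o(\sqrt B)$, and that $o(B)$ hypotheses are false. This excludes, for instance, autoregressive and factor models.

In this paper we study linear permutation tests under arbitrary dependence. Let $n$ be the sample size, $m$ the number of tests, and $L$ the logarithm of the effective number of tests, defined through the oracle threshold. We show that threshold optimality holds if $\min(L^3,L\log m)=o(n)$. In particular, when $L=o(n^{1/3})$ there is no restriction on $m$.

Beyond this range threshold optimality can fail, but the failure does not cost power. As long as $L=o(n)$, the Westfall–Young method and the oracle make the same decision on any given hypothesis with probability tending to one, subject to a mild nondegeneracy condition. This covers every problem with $\log m=o(n)$. It compares the two procedures at the same level and needs much less sparsity. Counterexamples for the Wilcoxon test show that both ranges are exact.

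### 1.1. Related work

The standard approach to resampling under arbitrary dependence is Gaussian approximation. For sums of independent bounded vectors, Chernozhukov et al. [4] obtained the sharp error bound, which is of order $n^{-1/2}\log m$ times the expected Gaussian maximum. That maximum plays the role of $\sqrt L$, so this route requires $L\log^2m=o(n)$. For sign flips of symmetric data, an error of order $\{\log^3(mn)/n\}^{1/2}$ is given in [3]. Chernozhukov and Koike [5] obtain bounds free of $m$ for Gaussian vectors and for structured models such as elliptical distributions. Deng [6] reaches $\log m=o(n)$ for the coverage of a bootstrap quantile inflated by a fixed factor. Arlot et al. [1] give nonasymptotic resampling thresholds, and Koning [10] shows that using the full invariance group can lose power in high dimensions.

We use no Gaussian approximation of the maximum, and we build on several known ideas. Our variance bound is a localized version of the self-bounding argument for Rademacher averages [2]; see Maillard and Saumard [12] for concentration under exchangeable weights. The way $\log m$ enters it follows Kane's treatment of intersections of halfspaces [9]. Our anti-concentration inequality uses exchangeable pairs in the manner of Ho and Chen [8]. It is a permutation analogue of the Gaussian bound in [5] and of the Littlewood–Offord theorem for polytopes of O'Donnell et al. [14]. Permutation and Rademacher averages were compared by Tolstikhin et al. [15].

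## 2. The oracle and Westfall–Young thresholds

### 2.1. Preliminaries and notation

The data $W$ consist of deterministic responses $y^{(1)},\dots,y^{(n)}$ and independent random vectors $X^{(1)},\dots,X^{(n)}\in\mathbb R^m$, where $m\ge2$. Hypothesis $H_j$ concerns the $j$th coordinate and has $p$-value $p_j(W)$. Let $I\ne\emptyset$ index the true hypotheses and $I'$ the false ones. Limits are taken as $n\to\infty$, and the entire model may change with $n$.

For a permutation $g$ of $\{1,\dots,n\}$, let $gW$ be the data with $y^{(i)}$ replaced by $y^{(g(i))}$. We write $P^*$ and $E^*$ for probability and expectation over a uniform permutation $G$, with $W$ fixed. Permutation $p$-values lie in $S_n=\{k/n!:1\le k\le n!\}$. The maximum of the empty set is zero.

### 2.2. Single-step oracle procedure

As in [13], the oracle rejects $H_j$ when $p_j(W)\le c(\alpha)$, where
$$c(\alpha)=\max\Big\{s\in S_n:P\Big(\min_{j\in I}p_j(W)\le s\Big)\le\alpha\Big\}.$$
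Fix $\alpha\in(0,1)$. The oracle acts like a Bonferroni correction for $\alpha/c(\alpha)$ tests, and we put
$$L=\log\{e/c(\alpha)\}.$$
The union bound gives $L\le\log(2em/\alpha)$ whenever $m\le\alpha n!/2$. Under strong dependence, $L$ can stay bounded however large $m$ is.

### 2.3. Single-step Westfall–Young procedure

The Westfall–Young method rejects $H_j$ when $p_j(W)\le\hat c(\alpha)$, where
$$\hat c(\alpha)=\max\Big\{s\in S_n:P^*\Big(\min_{1\le j\le m}p_j(GW)\le s\Big)\le\alpha\Big\}.$$
Restricting $S_n$ to the attainable $p$-values would not change the decisions of either procedure.

## 3. Asymptotic optimality under arbitrary dependence

### 3.1. Assumptions

For $a\in\mathbb R^n$, write $v(a)=n^{-1}\sum_ia_i^2$. Fix $\kappa\in(0,1]$.

**(C1)** The vectors $(X_j^{(i)})_{j\in I}$, $i=1,\dots,n$, are identically distributed.

**(C2)** The tests are linear permutation tests, in the following sense. The responses have scores $b_i=b(y^{(i)})\in[-1,1]$ with $\sum_ib_i=0$ and $v(b)\ge\kappa$. Coordinate $j$ has the score vector $a_j$ with entries
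$$a_{ij}=\frac1n\sum_{l=1}^nK(X_j^{(i)},X_j^{(l)}).$$
Here either $K(x,x')=\operatorname{sgn}(x-x')$ (rank scores), or $K(x,x')=\psi(x)-\psi(x')$ for a measurable $\psi:\mathbb R\to[0,1]$ (bounded scores). The test statistic is $T_j=n^{-1/2}\sum_ia_{ij}b_i$, and
$$p_j(W)=P^*\Big(\Big|n^{-1/2}\sum_ia_{ij}b_{G(i)}\Big|\ge|T_j|\Big).$$

**(C3)** With $\Omega=\{\min_{j\le m}v(a_j)\ge\kappa\}$, we have $\pi_n:=P(\Omega^c)\to0$.

Under (C1) and (C2), the Westfall–Young method controls the FWER for all $m$ and $n$. We use two sparsity conditions, of which the second is weaker.

**(S)** $|I'|\,c(\alpha)\to0$.

**(S′)** $|I'|\,c(\alpha)\,e^{-\epsilon\sqrt L}\to0$ for every $\epsilon>0$.

To interpret them, assume (C1)–(C3) and $L=o(n)$. Lemma 4(a) below then gives $P\{p_j\le c(\alpha)\}\ge c(\alpha)/2$ for $j\in I$ and large $n$. Hence $c(\alpha)=O(1/B)$ if $B$ true null coordinates are independent, and the sparsity assumption of [13] implies (S). If such coordinates make up a fixed fraction of $m\to\infty$ coordinates, then (S′) holds even when all other hypotheses are false.

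### 3.2. Examples

*Two-sample problems.* Suppose that both group proportions are bounded away from zero. Rank scores give the Wilcoxon test. For continuous marginals, $v(a_j)=(n^2-1)/(3n^2)\ge1/4$, so $\pi_n=0$ when $\kappa\le1/4$. No moments are needed. Bounded scores give the pooled permutation $t$-test for bounded data.

*Marginal association.* Taking the $b_i$ to be centered and scaled ranks gives Spearman's test. Bounded scores give the permutation correlation test for bounded variables.

*Contingency tables.* Bounded scores give the exact Cochran–Armitage trend test. They also give Fisher's exact test for $2\times2$ tables, with tables ordered by the distance of a cell count from its expectation.

In all cases, the bounded differences inequality gives (C3) if $\min_jEv(a_j)\ge2\kappa$ and $\log m=o(n)$.

### 3.3. Main results

Proofs are collected in Section 6. Define
$$\rho=\Big(\frac{L^2}n\Big)^{1/4}+\min\Big\{\Big(\frac{L^3}n\Big)^{1/4},\Big(\frac{L\log m}n\Big)^{1/2}\Big\}.$$

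**Theorem 1.** *Assume (C1) and (C2). There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for all $m$, $n$ and $\delta\in(0,\alpha)$,*
$$P\{\hat c(\alpha)<c(\alpha-\delta)\}\le\frac C\delta\{\rho+\pi_n+|I'|c(\alpha)\}.\tag{1}$$
*In particular, under (C3) and (S), we have $P\{\hat c(\alpha)\ge c(\alpha-\delta)\}\to1$ whenever*
$$\min(L^3,L\log m)=o(n).\tag{2}$$

The level of a procedure can react to changes of order $L^{-1/2}$ in the critical value of $|T_j|$. The power of an individual test reacts only to changes of order one. This is why the next result holds in a much larger range. For fixed $\kappa'>0$, let
$$\mathcal J=\{j:\operatorname{Var}T_j+(ET_j)^2/n\ge\kappa'\}.$$

**Theorem 2.** *Assume (C1)–(C3), (S′) and $L=o(n)$. Then*
$$\sqrt{\log\{e/\hat c(\alpha)\}}-\sqrt{\log\{e/c(\alpha)\}}\to0\quad\text{in probability},\tag{3}$$
*and*
$$\max_{j\in\mathcal J}P(\text{exactly one of the two procedures rejects }H_j)\to0.\tag{4}$$
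*In two-sample problems with bounded scores, or with rank scores and continuous marginals, $\mathcal J=\{1,\dots,m\}$ for small $\kappa'$ and large $n$.*

In these two-sample problems, the difference in power therefore tends to zero uniformly over the false hypotheses, whatever their effect sizes.

### 3.4. Discretization effects

The effective level of the oracle is $\alpha_-=P\{\min_{j\in I}p_j(W)\le c(\alpha)\}$. Theorem 2 of [13] gives $\alpha_-\to\alpha$ for the balanced Wilcoxon test with independent blocks of bounded size and $\log m=o(n)$. Its authors left open whether the block condition can be relaxed. It can be dropped.

**Theorem 3.** *Under (C1) and (C2), $0\le\alpha-\alpha_-\le C\sqrt{L/n}+\pi_n$, where $C$ depends only on $\alpha$ and $\kappa$.*

### 3.5. General tests

For tests outside (C2), a short argument improves the block condition of [13]. In this subsection, $S_n$ is the set of attainable $p$-values.

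**Proposition 1.** *Let $s=c(\alpha-\delta)$ and partition $I$ into blocks $A_1,\dots,A_B$ of size at most $m_B$. Assume that:*

1. *for all $g,g'$, the variables $\min_{j\in A_k}\min\{p_j(gW),p_j(g'W)\}$, $k\le B$, are independent;*
2. *$(p_j(GW))_{j\in I}$ has the same distribution as $(p_j(W))_{j\in I}$;*
3. *$P^*\{p_j(GW)\le s\}\le rs$ for all $j$ and $W$.*

*Then*
$$P\{\hat c(\alpha)<s\}\le\delta^{-1}\Big[r|I'|s+\Big\{rm_Bs\log\frac1{1-\alpha}\Big\}^{1/2}\Big].$$

These conditions are among the assumptions of Theorem 1 in [13], under which $s=O(1/B)$ by Lemma 3 there. That theorem thus remains true with $m_B=o(B)$ in place of $m_B=o(\sqrt B)$.

## 4. Sharpness of the conditions

**Theorem 4.** *Consider the Wilcoxon test with two groups of size $n/2$, in location-shift models with continuous marginals.*

*(a) Let $0<\bar L_n\le\log\bar m_n$ and $\liminf n^{-1}\min(\bar L_n^3,\bar L_n\log\bar m_n)>0$. There are models with $I'=\emptyset$, and with $L\le\bar L_n$ and $m\le\bar m_n$ for large $n$, such that*
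$$\liminf P\{\hat c(\alpha)<c(\alpha-\delta)\}>0\qquad\text{for every }\delta\in(0,\alpha).$$

*(b) For every $\epsilon>0$ there are models satisfying (S), with $I'=\{m\}$ and $\log m\le\epsilon n$ for large $n$, such that*
$$\liminf\big[P\{p_m\le c(\alpha)\}-P\{p_m\le\hat c(\alpha)\}\big]>0.$$

Both examples contain a small hidden subpopulation. Its random size shifts the whole permutation distribution of the largest statistic.

## 5. Discussion

For linear permutation tests, the two forms of optimality have different limits. With $m$ unrestricted, threshold optimality is guaranteed exactly when $L=o(n^{1/3})$. A bound on $m$ extends this range to $L\log m=o(n)$. Equality of power is guaranteed exactly when $L=o(n)$.

We have shown that the condition $\rho\to0$ is sharp, but we do not claim that the rate in (1) is. Kendall's test, $t$-tests for unbounded data and Fisher's test for larger tables fall outside (C2). For those tests our improvement is limited to Proposition 1.

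## 6. Proofs

### 6.1. Additional notation and standard facts

The letters $C$ and $\gamma$ denote positive constants that depend only on $\alpha$ and $\kappa$ and may change between occurrences. We take $n$ larger than such a constant, since Theorems 1 and 3 are otherwise trivial. Put
$$\Delta=4/\sqrt n,\qquad z(s)=\sqrt{\log(e/s)},\qquad s_z=e^{1-z^2},\qquad z_{\max}=\gamma_0\sqrt n,$$
where $\gamma_0\le\kappa^2/80$ is fixed in Lemma 4. The function $x\mapsto xz(x)$ increases on $(0,1]$.

For $a\in\mathbb R^n$, let $T_a(g)=n^{-1/2}\sum_ia_ib_{g(i)}$ and $T_a=T_a(G)$. Call $a$ *regular* if $a\in[-1,1]^n$, $\sum_ia_i=0$ and $v(a)\ge\kappa/4$. Define
$$q_a(s)=\min\{t\ge0:P^*(|T_a|>t)\le s\},\qquad t_a(z)=q_a(s_z).$$
For $z>1$, we have $p_j(gW)\le s_z$ if and only if $|T_{a_j}(g)|>t_{a_j}(z)$. Let
$$F^*(z)=P^*\Big\{\min_{j\in I}p_j(GW)\le s_z\Big\},\qquad M_0=\max_{j\in I}|T_{a_j}|,\qquad w=1+E^*M_0.$$
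By (C1), $F(z):=EF^*(z)$ equals $P\{\min_{j\in I}p_j(W)\le s_z\}$. Rounding to $S_n$ costs at most $\Delta$ on the $z$ scale, because
$$s_z-1/n!\ge s_{z+\Delta}\qquad(1\le z\le z_{\max}).\tag{5}$$

*Replacing an observation.* Replace $X^{(i)}$ by $\tilde X^{(i)}$. Then $a=a_j$ becomes
$$a'=a+\theta e_i+u/n,\qquad|\theta|\le3,\quad u\in[-2,2]^n,\tag{6}$$
where $e_i$ is the $i$th unit vector and $u_l=K(X_j^{(l)},\tilde X_j^{(i)})-K(X_j^{(l)},X_j^{(i)})$. Thus $|T_{a'}-T_a|\le5/\sqrt n$ and $|v(a')-v(a)|\le10/n$.

Let $f^{(i)}$ be the value of a statistic $f$ after $X^{(i)}$ is replaced by an independent copy. The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_iE(f-f^{(i)})_+^2$. If every replacement changes $f$ by at most $d/\sqrt n$, the bounded differences inequality gives $P(|f-Ef|>x)\le2e^{-2x^2/d^2}$. See [2] for both.

*Random transpositions.* Let $U,U'$ be independent uniform indices, also averaged by $E^*$, and let $G'=G\circ(U\,U')$. The pair $(G,G')$ is exchangeable. The increment
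$$D_a=T_a(G')-T_a(G)=-n^{-1/2}(a_U-a_{U'})(b_{G(U)}-b_{G(U')})$$
satisfies $|D_a|\le\Delta$ for $a\in[-1,1]^n$. For regular $a$, expanding the product and its square gives
$$E^*(D_a\mid G)=-\frac2nT_a,\qquad E^*(D_a^2\mid G)\ge\frac{2v(a)v(b)}n\ge\frac{\kappa^2}{2n}.\tag{7}$$
This random walk has spectral gap $2/n$ [7], so every function $Z$ of the permutation satisfies
$$\operatorname{Var}^*Z\le\frac n4E^*\{Z(G')-Z(G)\}^2.\tag{8}$$
Call $Z$ *Lipschitz* if a transposition changes it by at most $\Delta$. In that case $\operatorname{Var}^*Z\le4$.

*Tail bounds.* Write $b_G=(b_{G(i)})_i$. For $u\in\mathbb R^n$,
$$E^*e^{\langle u,b_G\rangle}\le e^{\|u\|^2}.\tag{9}$$
Indeed, reveal $G(1),\dots,G(n-1)$ in turn. The $i$th martingale increment has conditional range at most $2|u_i-\bar u_i|$, where $\bar u_i$ is the mean of $u_{i+1},\dots,u_n$. These contrasts are orthogonal with squared norms at most 2, so $\sum_i(u_i-\bar u_i)^2\le2\|u\|^2$. Hoeffding's lemma gives (9).

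Consequently, if $a\in[-1,1]^n$, $0\le\omega(G)\le1$ and $E^*\omega\le x\le1$, then
$$t_a(z)\le2z,\qquad\|E^*(\omega b_G)\|\le2xz(x),\qquad E^*(\omega|T_a|)\le4xz(x).\tag{10}$$
The first is Chernoff's bound. For the second, put $\mu=E^*(\omega b_G)/E^*\omega$. Jensen's inequality and (9) give $\langle u,\mu\rangle\le\|u\|^2+\log(1/E^*\omega)$, and we take $u=\mu/2$. The third follows by splitting $\omega$ according to the sign of $T_a$.

### 6.2. Proof of Theorem 1

Lemma 1 shows that $F^*$ varies slowly, and Lemma 2 places a variable of small variance between two nearby values of $F^*$. We first deduce the theorem from them.

By monotonicity we may take $\delta\le\alpha/2$. By enlarging $C$ we may also assume that $\pi_n\le\alpha/4$ and that $\rho$ is below a small constant. Put $z=z(c(\alpha-\delta))$. Lemma 1(b) gives $1<z\le C\sqrt L\le C\rho n^{1/4}$, so Lemma 2 applies with $\eta=h=n^{-1/4}$. Together with Lemma 1(a) and (c), it gives
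$$E|F^*(z)-\Psi|\le C\sqrt L\,n^{-1/4}+\pi_n,\qquad\operatorname{Var}\Psi\le C\rho^2.$$
Hence $E|F^*(z)-F(z)|\le C\rho+2\pi_n$.

If $\hat c(\alpha)<s_z$, the union bound over $I'$ yields $F^*(z)+|I'|s_z>\alpha$. Since $F(z)\le\alpha-\delta$ and $s_z\le c(\alpha)$, Markov's inequality proves (1). Finally, (2) implies $\rho\to0$, because $L\le\log m+C$ when $\log m\le n$. ∎

**Lemma 1.** *(a) $Ew^3\le CL^{3/2}$.*

*(b) If $L\le\gamma n$ and $\pi_n\le\alpha/4$, then $z(c(\alpha/2))\le C\sqrt L$.*

*(c) On $\Omega$, $F^*(z)-F^*(z')\le Cw(z'-z+\Delta)$ for $1\le z\le z'\le z_{\max}$.*

*Proof.* By (C1), $M_0(g)$ has the same law for every $g$. By (10) and the definition of $c(\alpha)$, we have $P(M_0\le2\sqrt L)\ge1-\alpha$. The bounded differences inequality therefore gives
$$P(M_0>2\sqrt L+C+x)\le2e^{-2x^2/25}.$$
Part (a) follows by Jensen's inequality.

On $\Omega$, Lemma 4(b) gives $t_{a_j}(z)\ge\gamma(z-1)-\Delta$. Thus $F(C\sqrt L)\le\alpha/4+\pi_n$ for large $C$, and (5) gives (b).

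For (c), let $M=\max_{j\in I}\{|T_{a_j}|-t_{a_j}(z)\}$. By Lemma 4(b), the difference is at most $P^*\{0\le M\le C(z'-z+\Delta)\}$. Apply Lemma 3(b) with $Z=1$. ∎

**Lemma 2.** *Let $1<z\le z_{\max}/2$, $\Delta\le\eta\le1/(2z)$ and $\eta\le h\le1$. There is a statistic $\Psi\in[0,1]$ such that $F^*(z+Ch)\le\Psi\le F^*(z)$ on $\Omega$, and*
$$\operatorname{Var}\Psi\le C\min(L,h^{-2})\Big[\min\Big\{\sqrt{\frac Ln},\frac{\log(mn)}n\Big\}+\frac1{n\eta^2}\Big].$$

*Proof. Step 1: construction.* Choose a nondecreasing $C^2$ function $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[h,\infty)$, with $\varphi'\le2/h$ and $|\varphi''|\le C/h^2$. With the smoothed quantiles $\tilde t_a$ of Lemma 5, set
$$M=\max_{j\in I}(|T_{a_j}|-\tilde t_{a_j}),\qquad V=E^*\varphi(M),\qquad\chi=\min\Big\{1,\Big(\frac2\kappa\min_{j\le m}v(a_j)-1\Big)_+\Big\}.$$
Let $\Psi=\chi V$. On $\Omega$ we have $\chi=1$, and Lemmas 4(b) and 5 give $t_{a_j}(z)\le\tilde t_{a_j}\le t_{a_j}(z+Ch)-h$. This proves the two inequalities for $\Psi$.

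A replacement changes $\chi$ by at most $C/n$, so
$$(\Psi-\Psi^{(i)})_+\le1\{\chi>0\}(V-V^{(i)})_++C/n.\tag{11}$$
Fix data with $\chi>0$. All score vectors are then regular, both before and after a replacement. Put $\lambda=\min(w,1/h)\ge1$. By Lemma 3(b) and the trivial bound, every Lipschitz $Z\ge0$ satisfies
$$h^{-1}E^*(Z;|M|\le Ch)\le C\lambda(1+E^*Z).\tag{12}$$

*Step 2: one replacement.* Index the vectors $\pm a_j$, $j\in I$, by $2|I|$ labels. Let $J=J(G)$ be a label attaining the maximum, so that $M=T_a-\tilde t_a$ with $a=a_J$. Let $a'$ be the corresponding vector after replacing observation $i$.

The permutation $G_i=G\circ(i\,U)$ is uniform. Keeping the label $J$ gives
$$M^{(i)}(G_i)\ge M(G)+\xi,\qquad\xi=T_{a'}(G_i)-T_a(G)-\tilde t_{a'}+\tilde t_a.$$
By (6) and Lemma 5, $|\xi|\le C\Delta$. Since $a'$ and $b$ are centered,
$$E^*\{T_{a'}(G_i)\mid G\}=(1-1/n)T_{a'}(G)-n^{-1/2}a_i'b_{G(i)}.$$
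Now substitute (6). The terms $\pm n^{-1/2}\theta b_{G(i)}$ cancel, leaving
$$E^*(\xi\mid G)=-n^{-1/2}a_ib_{G(i)}-n^{-3/2}u_ib_{G(i)}+\frac{T_u-T_{a'}}n-\tilde t_{a'}+\tilde t_a.$$
The Lipschitz function $Y$ of Lemma 6 satisfies $|T_u|\le2Y$ and $|T_a|\le Y$. Hence the terms after the first total at most $C(Y+1/\eta)/n$ in absolute value.

By Taylor's formula,
$$\varphi(M)-\varphi(M+\xi)\le-\varphi'(M)\xi+\frac C{nh^2}1\{|M|\le Ch\}.$$
Taking expectations and using (12) and $h\ge\eta$, we obtain
$$V-V^{(i)}\le d_i+\frac{C\lambda}n\Big(E^*Y+\frac1\eta\Big),\qquad d_i=n^{-1/2}E^*\{\varphi'(M)a_{iJ}b_{G(i)}\}.\tag{13}$$

*Step 3: two bounds for $\sum_id_i^2$.* By (12), $|d_i|\le C\lambda/\sqrt n$. Choose signs $\varsigma_i$ with $\varsigma_id_i=|d_i|$, and let $Z$ be as in Lemma 6(a). Then $\sum_i|d_i|\le E^*\{\varphi'(M)Z\}\le C\lambda w$ by (12). Therefore
$$\sum_id_i^2\le C\lambda^2w/\sqrt n.\tag{14}$$

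For the second bound, put $\omega_j=(h/2)\varphi'(M)1\{J=j\}$ and $x_j=E^*\omega_j$ for each label $j$. By (12), $\sum_jx_j\le Ch\lambda$. The triangle inequality and (10) give
$$\|d\|\le\frac2{h\sqrt n}\sum_j\|E^*(\omega_jb_G)\|\le\frac4{h\sqrt n}\sum_jx_jz(x_j).$$
Separating the labels with $x_j\le1/(mn)$ bounds the last sum by $(Ch\lambda+2/n)\,z(1/(mn))$. Thus
$$\sum_id_i^2\le C\lambda^2\log(mn)/n.\tag{15}$$

Combining (11), (13)–(15) and Lemma 6(b) yields, for all data,
$$\sum_i(\Psi-\Psi^{(i)})_+^2\le C\lambda^2\Big[\min\Big\{\frac w{\sqrt n},\frac{\log(mn)}n\Big\}+\frac1{n\eta^2}\Big].$$
The Efron–Stein inequality and Lemma 1(a) complete the proof. ∎

The remaining four lemmas concern fixed data and do not use Lemmas 1 and 2.

**Lemma 3.** *Let $A$ be a finite family of regular vectors, with thresholds $0\le\tau_a\le\kappa^2\sqrt n/40$. Put $M=\max_A(|T_a|-\tau_a)$ and $M_A=\max_A|T_a|$.*

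*(a) If $\Delta\le h\le1$, then $P^*(|M|\le h)\le ChE^*(M_A;M\ge-h)$.*

*(b) If $h\ge\Delta$ and $Z\ge0$ is Lipschitz, then $E^*(Z;|M|\le h)\le Ch(1+E^*M_A)(1+E^*Z)$.*

*Proof.* Part (b) is trivial for $h>1$, so let $h\le1$. Add the vectors $-a$, with the same thresholds, and choose $J=J(G)$ in the enlarged family with $M=T_J-\tau_J$. Primes denote evaluation at $G'$. We have $D_J\le M'-M\le\Delta$.

Let $f(x)=\min\{(x+h)_+,3h\}$. Exchangeability gives
$$\begin{aligned}E^*[(M'-M)\{f(M')-f(M)\}Z]={}&-2E^*[(M'-M)f(M)Z]\\&-E^*[(M'-M)f(M')(Z'-Z)].\end{aligned}$$
By (7), the first term on the right is at most $(12h/n)E^*(M_AZ;M\ge-h)$. The second is at most $3h\Delta^2$, and it vanishes if $Z=1$.

The integrand on the left is nonnegative. On $\{|M|\le h\}$ it is at least $Z(D_J)_+^2$. On that event $T_J\le\kappa^2\sqrt n/32$, so (7) gives
$$2E^*\{(D_J)_+\mid G\}\ge\frac{E^*(D_J^2\mid G)}\Delta-\frac{2T_J}n\ge\frac{\kappa^2}{16\sqrt n}.$$
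The left side of the identity is therefore at least $(\gamma/n)E^*(Z;|M|\le h)$. Taking $Z=1$ proves (a). For (b), use $E^*(M_AZ)\le E^*M_A\,E^*Z+4$, which follows from (8). ∎

**Lemma 4.** *For sufficiently small $\gamma_0$, regular $a$ and $1\le z\le z'\le z_{\max}$:*

*(a) $P^*\{\big||T_a|-t_a(z)\big|\le\Delta\}\le C_1\Delta zs_z$, with $C_1$ depending only on $\kappa$;*

*(b) $\gamma(z'-z)-\Delta\le t_a(z')-t_a(z)\le C(z'-z+\Delta)$.*

*Proof.* We drop the subscript $a$. Let $r$ be the probability in (a). Lemma 3(a) and (10) give
$$r\le C\Delta E^*\{|T|;|T|\ge t(z)-\Delta\}\le C\Delta(2zr+4zs_z).$$
Since $\Delta z\le4\gamma_0$, the term containing $r$ can be absorbed. This proves (a).

For $z'=z+2C_1\Delta$ and small $\gamma_0$,
$$P^*\{t(z)\le|T|\le t(z')\}\ge s_z-s_{z'}\ge2C_1\Delta zs_z.$$
Part (a) then forces $t(z')>t(z)+\Delta$. Iteration gives the lower bound in (b).

For the upper bound, put $x=t(z)+2\Delta$ and $f(y)=\operatorname{sgn}(y)1\{|y|>x\}$. By exchangeability and (7),
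$$\frac4nE^*(|T|;|T|>x)=E^*[D\{f(T+D)-f(T)\}]\le2\Delta P^*\big(\big||T|-x\big|\le\Delta\big).$$
Let $r'=P^*(|T|>x+\Delta)$. The last probability is at most $s_z-r'$, while $E^*(|T|;|T|>x)\ge r'\max(x,E^*|T|)$.

The lower bound in (b) gives $x\ge\gamma(z-1)$. Also $E^*|T|\ge\gamma$, because $E^*T^2\ge v(a)v(b)$ and, by (9), $E^*T^4\le C$. Hence $s_z-r'\ge\gamma\Delta zr'$. After decreasing $\gamma$, this implies $r'\le s_{z+\gamma\Delta}$, that is, $t(z+\gamma\Delta)\le t(z)+3\Delta$. Iteration finishes the proof. ∎

**Lemma 5.** *Let $z,\eta$ be as in Lemma 2. Put $s=s_z$, $s'=(1-\eta z)s$ and*
$$\tilde t_a=\frac1{s-s'}\int_{s'}^sq_a(x)\,dx.$$
*For regular $a$, we have $0\le\tilde t_a-t_a(z)\le C\eta$. If $a,a'$ are regular and related by (6), then $|\tilde t_a-\tilde t_{a'}|\le C/(n\eta)$.*

*Proof.* The first claim follows from $z(s')\le z+\eta$ and Lemma 4(b). For $x\in\{s',s\}$, write
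$$Q_a(x)=\int_0^xq_a(y)\,dy=\max\{E^*(\omega T_a):|\omega|\le1,\ E^*|\omega|\le x\}.$$
The maximum is attained by $\omega=f(T_a)$, where $f(y)=\operatorname{sgn}(y)$ for $|y|>q_a(x)$, $f(y)=0$ for $|y|<q_a(x)$, and the boundary values are chosen suitably. By (6) and (10),
$$Q_a(x)-Q_{a'}(x)\le E^*\{f(T_a)(T_a-T_{a'})\}\le\frac3{\sqrt n}\big|E^*\{f(T_a)b_{G(i)}\}\big|+\frac{Czs}n.$$
The permutation $G_i=G\circ(i\,U)$ is independent of $U$, and $G(i)=G_i(U)$. Thus $E^*\{f(T_a(G_i))b_{G(i)}\}=0$, and Lemma 4(a) gives
$$\big|E^*\{f(T_a)b_{G(i)}\}\big|\le E^*|f(T_a(G))-f(T_a(G_i))|\le C\Delta zs.$$
By symmetry, $|Q_a(x)-Q_{a'}(x)|\le Czs/n$. Divide by $s-s'=\eta zs$. ∎

**Lemma 6.** *(a) For fixed signs $\varsigma_i$, the function $Z=\max_{j\in I}|n^{-1/2}\sum_i\varsigma_ia_{ij}b_{G(i)}|$ satisfies $E^*Z\le Cw$.*

*(b) The function $Y=\max_{j\in I}\sup_x|n^{-1/2}\sum_lK(X_j^{(l)},x)b_{G(l)}|$ satisfies*
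$$(E^*Y)^2\le C\min\{w\sqrt n,\log(mn)\}.$$

*Proof.* Let $\mathcal R(A)=E\sup_{a\in A}|n^{-1/2}\sum_i\varepsilon_ia_i|$, with independent uniform signs $\varepsilon_i$. We first show that, for $A\subset[-1,1]^n$,
$$\gamma\{1+\mathcal R(A)\}\le1+E^*\sup_A|T_a|\le C\{1+\mathcal R(A)\}.\tag{16}$$
Draw $\xi_1,\dots,\xi_n$ with replacement from the $b_i$, and match them to the $b_i$ in increasing order, breaking ties at random. The matching is a uniform permutation $G$. If $H_\xi$ and $H_b$ are the two empirical distribution functions, then
$$E\sum_i|\xi_i-b_{G(i)}|=n\int_{-1}^1E|H_\xi-H_b|\le\sqrt n.$$
So replacing $b_G$ by $\xi$ changes the expected supremum by at most 1. By symmetrization and contraction [11, Lemmas 4.5 and 6.3, Theorem 4.4], the expected supremum with multipliers $\xi_i$ lies between $\frac12E|\xi_1|\,\mathcal R(A)$ and $2\mathcal R(A)$. As $E|\xi_1|\ge\kappa$, (16) follows. Part (a) holds because $\mathcal R$ is invariant under coordinatewise sign changes.

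For bounded scores, $Y=M_0$, and (b) follows from $w\le2\sqrt n$ and (9). For rank scores, $Y$ is a maximum over at most $m(2n+1)$ vectors, so (9) gives the logarithmic bound.

For the other bound, averaging the values at $x\pm0$ shows that we may take $x$ different from all data values. Put $\theta=n^{-1}\sum_i\operatorname{sgn}(x-X_j^{(i)})$. If $X_j^{(l)}>x$, then
$$n(a_{lj}-\theta)\ge\#\{i:x<X_j^{(i)}\le X_j^{(l)}\},$$
and the symmetric statement holds below $x$. Let $\phi(y)=\max\{-1,\min(1,y/\beta)\}$ with $0<\beta\le2$. Then $\phi(a_{lj}-\theta)$ differs from $\operatorname{sgn}(X_j^{(l)}-x)$ for at most $2n\beta$ indices, and by at most 1.

The vectors $(a_{lj}-\theta)_l$, with $j\in I$ and $|\theta|\le1$, have Rademacher average at most $Cw$ by (16). Applying $\phi$ multiplies this by at most $2/\beta$ [11, Theorem 4.12]. Using (16) again gives $E^*Y\le2\beta\sqrt n+Cw/\beta$. Take $\beta^2=w/\sqrt n$. ∎

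### 6.3. Proof of Theorem 2

*The thresholds.* Put $z_0=\sqrt L$ and $\hat z=z(\hat c(\alpha))$, and fix $\epsilon\in(0,1)$. Apply Lemma 2 with
$$\eta=\min\{n^{-1/4},1/(2z_0)\},\qquad h=(L/n)^{1/8}.$$
Then $h\to0$ and $\operatorname{Var}\Psi\le C(L/n)^{1/4}\to0$. Hence, for every deterministic sequence $z\in(1,z_0]$,
$$F^*(z+\epsilon)\le F(z)+o_P(1),\qquad F^*(z)\ge F(z+\epsilon)-o_P(1).\tag{17}$$

Next we show that $F^*$ cannot be flat near the level $\alpha$. Work on $\Omega$, with $1<z\le z_0+1$. Let $M=\max_{j\in I}\{|T_{a_j}|-t_{a_j}(z)\}$ and $\tau=\gamma\epsilon$. We have $P^*(M>0)=F^*(z)$, and Lemma 4(b) gives $P^*(M>3\tau)\ge F^*(z+\epsilon)$ for small $\gamma$ and large $n$. Applying (8) to $M$ truncated to $[\tau,2\tau]$ yields
$$\tau^2\{1-F^*(z)\}F^*(z+\epsilon)\le4P^*(0<M\le3\tau)\le4\{F^*(z)-F^*(z+\epsilon)\}.$$
Thus there is a fixed $\delta>0$ such that
$$F^*(z)\le\alpha+\delta\quad\text{and}\quad F^*(z+\epsilon)\ge\alpha-\delta\quad\text{cannot both hold}.\tag{18}$$

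Since $F(z_0)\le\alpha$, (17) and (18) give $F^*(z_0+2\epsilon)<\alpha-\delta$ with probability tending to one. The false hypotheses add at most
$$|I'|s_{z_0+2\epsilon}\le|I'|c(\alpha)e^{-4\epsilon\sqrt L}\to0$$
to this permutation probability. By (5), $P(\hat z\le z_0+3\epsilon)\to1$.

The bound $\hat z\ge z_0-3\epsilon$ is trivial if $z_0-3\epsilon\le1$. Otherwise, (5) gives $F(z_0-\epsilon)>\alpha$, so $F^*(z_0-2\epsilon)\ge\alpha-o_P(1)$ by (17). By (18), $F^*(z_0-3\epsilon)>\alpha$ with probability tending to one, which implies $\hat z>z_0-3\epsilon$. This proves (3).

*The decisions.* Take any sequence $j=j_n\in\mathcal J$, and form $\tilde t_{a_j}$ at $z=z_0$. By Lemma 5 and (10), a replacement changes $\chi\tilde t_{a_j}$ by at most $C/(n\eta)$. Its variance therefore tends to zero, and its mean $\mu_n$ is $O(\sqrt L)=o(\sqrt n)$.

By (3) and Lemmas 4(b) and 5, both critical values $t_{a_j}(z_0)$ and $t_{a_j}(\hat z)$ equal $\mu_n+o_P(1)$. It remains to show that
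$$P\big(\big||T_j|-\mu_n\big|\le\epsilon_n\big)\to0\quad\text{whenever }\epsilon_n\to0.\tag{19}$$
We have
$$T_j=n^{-3/2}\sum_{i<l}(b_i-b_l)K(X_j^{(i)},X_j^{(l)}).\tag{20}$$
The Hoeffding decomposition writes $T_j-ET_j$ as a sum of independent centered terms bounded by $4/\sqrt n$, plus an orthogonal remainder of variance at most $2/n$. Along subsequences with $\operatorname{Var}T_j\ge\kappa'/2$, the central limit theorem gives (19). Along the others, $|ET_j|\ge(\kappa'n/2)^{1/2}$, and Chebyshev's inequality gives (19). This proves (4).

*Two samples.* Let $X,X'$ be independent draws of coordinate $j$ from the two groups. Put $K_1=E\{K(X,X')\mid X\}$ and $K_2=E\{K(X,X')\mid X'\}$. Since $v(b)\ge\kappa$, both group proportions and the difference of the two response scores are bounded away from zero. The decomposition of (20) gives
$$\operatorname{Var}T_j+(ET_j)^2/n\ge\gamma(EK_1^2+EK_2^2).$$
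For bounded scores, $EK_1^2+EK_2^2\ge Ev(a_j)\ge\kappa(1-\pi_n)$. For rank scores with continuous marginals, choose a point where the larger of the two distribution functions equals $1/4$. If it is that of $X$, then $K_1\le-1/2$ with probability at least $1/4$, so $EK_1^2\ge1/16$. The other case is symmetric. ∎

### 6.4. Proof of Theorem 3

We may assume $\sqrt L\le z_{\max}$. Put $z=z(c(\alpha)+1/n!)$. Then $F(z)>\alpha$, $F(\sqrt L)=\alpha_-$, and $\sqrt L-z\le\Delta$ by (5). Lemma 1(a) and (c) give
$$\alpha-\alpha_-\le C\Delta Ew+\pi_n\le C\sqrt{L/n}+\pi_n.\qquad∎$$

### 6.5. Proof of Proposition 1

Let $\mathcal E_k(g)=\{\min_{j\in A_k}p_j(gW)\le s\}$, and let $R(g)$ indicate that none of these events occurs. For numbers in $[0,1]$, we have $\prod x_k-\prod y_k\le\sum(x_k-y_k)_+$. Condition 1 therefore gives, for fixed $g,g'$,
$$\operatorname{Cov}\{R(g),R(g')\}\le\sum_kP\{\mathcal E_k(g)\cap\mathcal E_k(g')\}.$$
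Averaging over $g,g'$ and using conditions 2 and 3,
$$\operatorname{Var}E^*R(G)\le\sum_kE\big[P^*\{\mathcal E_k(G)\}^2\big]\le rm_Bs\sum_kP\{\mathcal E_k(\mathrm{id})\}.$$
The last sum is at most $-\log(1-\alpha)$, because $\prod_k[1-P\{\mathcal E_k(\mathrm{id})\}]\ge1-\alpha$.

The variable $1-E^*R(G)$ has mean at most $\alpha-\delta$, and it exceeds $\alpha-r|I'|s$ when $\hat c(\alpha)<s$. Markov's inequality finishes the proof. ∎

### 6.6. Proof of Theorem 4

*Construction.* Let $k\to\infty$ with $k\le n/4$, and mark each observation independently with probability $k/n$. Let $N_1,N_2$ count the marks in the two groups, and put $N=N_1+N_2$. Independently draw
$$\xi_r^{(i)}\sim\mathrm{Unif}[-1,1]\quad(r\le B),\qquad\zeta_{r'}^{(i)}\sim\mathrm{Unif}([-2,-1]\cup[1,2])\quad(r'\le\lceil8^k\rceil).$$
The true null coordinates are indexed by pairs $(r,r')$. Set $X_{r,r'}^{(i)}=\zeta_{r'}^{(i)}$ for marked observations and $X_{r,r'}^{(i)}=\xi_r^{(i)}$ otherwise.

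Take $b_i=\pm1$. By (20), each statistic is $2n^{-3/2}$ times a Mann–Whitney sum of signs over pairs from different groups. Pairs of unmarked observations contribute a term $T_r^\circ$. The other $nN/2-N_1N_2$ pairs contribute a term that depends only on $r'$.

Given $N\le2k$, the probability that some sign pattern on the marked observations occurs for no $r'$ is at most $4^k\exp(-2^k)$. With probability tending to one, the second term thus attains both of its extreme values, for every assignment of the group labels. For all assignments we then have
$$M_0=M^\circ+\Lambda+\frac{(N_1-N_2)^2}{2n^{3/2}},\qquad M^\circ=\max_{r\le B}|T_r^\circ|,\quad\Lambda=\frac N{\sqrt n}-\frac{N^2}{2n^{3/2}}.\tag{21}$$
Below, $M_0$ refers to the observed assignment unless stated otherwise.

All $p$-values are the same deterministic decreasing function of $|T_j|$. Hence, if $P(M_0>t)\le\alpha'$, the oracle at level $\alpha'$ rejects every $H_j$ with $|T_j|>t$.

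*Part (a).* Let $\ell$ be the point of $[n^{1/3},n^{1/2}]$ closest to $\bar L_n$. The assumptions imply that $\bar L_n/\ell$ and $\ell\log\bar m_n/n$ are bounded away from zero. For a small fixed $\beta>0$, take
$$k=\beta n/\ell,\qquad B=\lceil e^{\beta\ell}\rceil.$$
Then $\log m\le4\beta n/\ell\le\log\bar m_n$ for large $n$.

Condition on marks with $N\le2k$. Up to a bounded factor, $M^\circ$ is distributed as $q_a(U_B)$. Here $q_a$ is the Wilcoxon quantile function for the unmarked sample, and $U_B$ is the minimum of $B$ independent uniform variables on $[0,1]$. We have
$$|q_a(U_B)-q_a(1/B)|\le C\{|z(U_B)-z(1/B)|+\Delta\}\le C\,\frac{1+|\log(BU_B)|}{\sqrt{\beta\ell}}.$$
The first inequality is Lemma 4(b) when $z(U_B)$ is in the range of that lemma. Beyond that range it follows from (10), since $z(1/B)=o(\sqrt n)$. As $E|\log(BU_B)|\le C$, the conditional mean absolute deviation of $M^\circ$ is at most $C/\sqrt{\beta\ell}$.

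To control the conditional mean, let $\mu(n_1,n_2)$ be the expected maximum of $B$ independent absolute Mann–Whitney sums with group sizes $n_1,n_2$. Then
$$\mu(n_1,n_2)\le\mu(n_1+1,n_2)\le(1+1/n_1)\mu(n_1,n_2),$$
and similarly in $n_2$. For the first inequality, the enlarged sum has conditional mean $1+1/(n_1+n_2+1)$ times the old sum, given the old ranks, and Jensen's inequality applies. For the second, the enlarged sum is $1/n_1$ times the total of its $n_1+1$ leave-one-out versions.

Put $\mu_0=2n^{-3/2}\mu(n/2,n/2)$, which is at most $C\sqrt{\beta\ell}$ by (9). The conditional mean of $M^\circ$ is therefore within $2N\mu_0/n\le C/\sqrt\ell$ of $\mu_0$.

Set $\nu_n=\mu_0+k/\sqrt n-k^2/(2n^{3/2})$ and $Z_n=(N-k)/\sqrt k$. Then $Z_n$ is asymptotically standard normal, and (21) gives
$$\sqrt\ell\,(M_0-\nu_n)=\sqrt\beta\,Z_n+R_n+o_P(1),\qquad E(|R_n|\mid\text{marks})\le C/\sqrt\beta.\tag{22}$$
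In particular, the left side is tight. Since $n\le\ell^3$, we have $\nu_n\le C\sqrt{\beta\ell}$. Lemma 4(b) and (5) then give $L\le C\beta\ell\le\bar L_n$ for small $\beta$ and large $n$.

Choose a constant $x$ with $P(M_0>\nu_n+x/\sqrt\ell)\le\alpha-\delta$ for large $n$. Let $\mathcal E=\{Z_n>x'\}$, with $x'$ a large constant. By (22), given $\mathcal E$, the oracle at level $\alpha-\delta$ rejects some hypothesis with probability at least $(1+\alpha)/2$ for large $n$.

The observations remain exchangeable given $\mathcal E$. So the Westfall–Young method rejects some hypothesis with conditional probability at most $\alpha$. Therefore
$$P\{\hat c(\alpha)<c(\alpha-\delta)\}\ge\tfrac12(1-\alpha)P(\mathcal E),$$
and the right side has a positive limit.

*Part (b).* Take $B=1$ and $k=\beta n$ with $0<\beta<\min(\epsilon/3,1/4)$. Put $\nu_n=\sqrt n(\beta-\beta^2/2)$. Then $\Lambda-\nu_n$ converges to a centered normal law with variance $\sigma_1^2=\beta(1-\beta)^3$. By (21), $M_0-\nu_n$ is tight. Thus $c(\alpha)\to0$, and for some constant $x$ the oracle rejects whenever $|T_j|>\nu_n+x$.

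Add one independent Gaussian coordinate, indexed by $m$. Choose its location shift so that $ET_m=\nu_n+x'$, for a constant $x'$. The shift converges to a finite limit that does not depend on $x'$. By the decomposition of (20), $T_m-ET_m$ is asymptotically normal with variance $\sigma_2^2>0$, which also does not depend on $x'$. Writing $\Phi$ for the standard normal distribution function, we obtain
$$\liminf P\{p_m\le c(\alpha)\}\ge\Phi\{(x'-x)/\sigma_2\}.$$

On the event where (21) holds, $M_0(g)\ge\Lambda$ for every $g$. The Westfall–Young method can then reject $H_m$ only if $|T_m|>\Lambda$. By independence,
$$\limsup P\{p_m\le\hat c(\alpha)\}\le\Phi\Big(x'\big/\sqrt{\sigma_1^2+\sigma_2^2}\Big).$$
For large $x'$, the second bound is strictly smaller than the first. ∎
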